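\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\begin{document}

\begin{center}
\textbf{Inference for partial correlation under any missingness graph:\\
a root-$n$ or logarithmic dichotomy}
\end{center}
\begin{center}
Claude\\
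Autonomous unpublished manuscript
\end{center}

\textbf{Abstract}
We determine how precisely a partial correlation of a normal vector can be inferred when one knows only which variables, measured or latent, may cause which values to be missing. For every such graph, outside degenerate cases, the shortest valid uncertainty region shrinks either as $n^{-1/2}$ or as $1/\log n$. An explicit linear system decides which, and a single region with finite sample coverage attains both rates. For dropout the criterion is a counting rule. It also shows that one fully observed variable can correct for self-censoring in $K$ blocks whose size is exponential in $K$.

\section{Introduction}
This paper determines when a partial correlation can be inferred from data missing not at random without a sensitivity parameter. The question comes from \citet{GdL}, who studied the association between changes in brain structure and in cognition in a cohort with substantial dropout. For three probit selection models they computed a confidence interval at each value of a sensitivity parameter, and reported the union of these intervals as an uncertainty region \citep[see also][]{Vans}. They left open whether the parameter could be dispensed with. An investigator seldom knows the functional form of a missing data mechanism, but can often say which variables may cause which values to be missing. We call this information a missingness graph and ask what it is worth when the full data are normal. Identifiability does not answer the question: if the response probabilities are bounded away from zero, the tails of the observed distribution identify the law of the measured variables under every graph. What differs between graphs is the length of valid regions.

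Earlier work gives positive results for particular graphs. Regressions on the causes of selection are unaffected by it \citep{Lawley}, which yields estimators when suitable fully observed variables are excluded from the mechanism \citep{Brown,LW,Tang}. \citet{Mohan} give sufficient graphical conditions for linear models. Normal outcomes with parametric mechanisms are treated by \citet{Heckman} and \citet{Miao}, and \citet{Song} obtains minimax rates for Gaussian selection. \citet{Nabi} characterize nonparametric identification of the full law, which fails as soon as a variable causes its own missingness, unless completeness conditions are added \citep{Li}. At the other extreme, when the mechanism may depend on everything, normal parameters can be estimated only at logarithmic rates \citep{Ma24,Verchand}; see also \citet{Ma26} on adaptive confidence intervals. We know of no result that tells, for a general graph, which of these situations one is in.

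Here we give such a result. The mechanisms are arbitrary functions of their causes, the causes may be missing or latent, and the missingness indicators may be dependent. From the graph and the covariance matrix we compute a linear space of perturbations of that matrix. We construct an uncertainty region that excludes everything outside this space at the rate $n^{-1/2}$. The main step is the converse: \emph{every} perturbation in the space, up to a size of order $1/\log n$, can be concealed in all missing data patterns at once by a mechanism that respects the graph. Together these results give the optimal rate for every graph. They also reveal root-$n$ inference in designs with far fewer excluded variables than the regression arguments above require.

Sections~\ref{sec:pc} and~\ref{sec:mdm} describe the parameter and the missing data mechanisms. Section~\ref{sec:inf} contains the uncertainty region and the dichotomy. Section~\ref{sec:app} applies the criterion to three classes of designs, and Section~\ref{sec:disc} discusses its scope. Proofs are collected in the appendices.

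\section{Partial correlation}
\label{sec:pc}
Let $X=(X_1,\ldots,X_m)^T$ be normal with mean $\mu$ and covariance matrix $\Sigma$. The study tries to measure the variables indexed by $P=\{1,\ldots,p\}$. The variables $X_{p+1},\ldots,X_m$, if there are any, are latent. Sets used as subscripts select subvectors and submatrices, $e_j$ is the $j$th unit vector, and $|\cdot|$ denotes Euclidean norm, operator norm or cardinality. The parameter $\theta=(\mu,\Sigma)$ ranges over the set $\Theta$ where $|\mu|$, $|\Sigma|$ and $|\Sigma^{-1}|$ are at most a given large constant.

With $\Omega=(\Sigma_{PP})^{-1}$, the partial correlation of $X_1$ and $X_2$ given $X_3,\ldots,X_p$ is
\[
\rho=\rho(\Sigma)=-\frac{\Omega_{12}}{\sqrt{\Omega_{11}\Omega_{22}}}.
\]
For $v\in\mathbb{R}^m$ and $g=\Omega v_P$, the derivative of $\Omega$ in the direction $vv^T$ is $-gg^T$. Hence
\begin{equation}\label{eq:deriv}
\frac{d}{dt}\rho(\Sigma+tvv^T)\Big|_{t=0}
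=\frac{g_1g_2}{\sqrt{\Omega_{11}\Omega_{22}}}
+\frac{\rho}{2}\Big(\frac{g_1^2}{\Omega_{11}}+\frac{g_2^2}{\Omega_{22}}\Big).
\end{equation}

\section{Missing data mechanisms}
\label{sec:mdm}
Each individual faces $K$ hurdles, such as attending a visit or answering a questionnaire. Let $D_k=1$ if hurdle $k$ is passed and $D_k=0$ otherwise. A \emph{missingness graph} specifies a set $S_k\subseteq\{1,\ldots,m\}$ of possible causes for each hurdle, and a set $I_j\subseteq\{1,\ldots,K\}$ of hurdles for each $j\in P$. The variable $X_j$ is observed when $Z_j=\prod_{k\in I_j}D_k$ equals one, so it is fully observed if $I_j=\emptyset$. Given $X$ and an unobserved frailty $\eta$, which is independent of $X$, the $D_k$ are independent with
\begin{equation}\label{eq:mech}
\pr(D_k=1\mid X,\eta)=\pi_k(X_{S_k},\eta),\qquad k=1,\ldots,K.
\end{equation}
The mechanism $\pi$ consists of the measurable functions $\pi_k$ and the law of $\eta$, all unknown. For a given $\epsilon\in[0,1)$, the model $\cM_\epsilon$ contains all $(\theta,\pi)$ with $\theta\in\Theta$ and $\pi_k\ge\epsilon$ for every $k$. The data are the indicators $Z_j$ and the observed $X_j$ of $n$ independent individuals. The following designs are examples.

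\smallskip
\noindent\textbf{Latent propensities.} Each hurdle has one latent cause. With normal data and $\pi_k$ the indicator that this cause is positive, we obtain the mechanisms of \citet{GdL}: one hurdle for $X_1$ (their MDM A), a common hurdle for $X_1$ and $X_2$ (MDM B), or one hurdle for each (MDM C).

\noindent\textbf{Dropout.} The hurdles are successive waves, and $I_j=\{1,\ldots,t\}$ if $X_j$ is measured at wave $t$.

\noindent\textbf{Self-censored blocks.} The incomplete variables are divided into blocks. Each block has its own hurdle, whose causes are all the variables in that block.

\smallskip
Let $\cI$ be the family of all unions of the sets $I_j$, including the empty set. For a set $I$ of hurdles put
\[
A_I=\{j\in P: I_j\subseteq I\},\qquad S_I=\bigcup_{k\in I}S_k,\qquad
Z_I=\prod_{k\in I}D_k,\qquad c_I(x_{S_I})=\E\prod_{k\in I}\pi_k(x_{S_k},\eta).
\]
Then $\pr(Z_I=1\mid X)=c_I(X_{S_I})$. For $I\in\cI$, the event $Z_I=1$ is the event that all of $X_{A_I}$ is observed.

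\section{Inference}
\label{sec:inf}
\subsection{The ignorance space}
For $I\in\cI$ let
\[
\cC_I(\Sigma)=\{b\in\mathbb{R}^{A_I}:\Sigma_{S_IA_I}b=0\},
\]
and let $\Pi_I(\Sigma)$ be the orthogonal projection on this space. If $b\in\cC_I(\Sigma)$, the combination $b^TX_{A_I}$ is observed when $Z_I=1$ and is independent of the causes of this event. Selection on $Z_I=1$ therefore leaves its covariances with other variables unchanged. We define the \emph{ignorance space} as the set of symmetric $m\times m$ matrices
\begin{equation}\label{eq:D}
\cD(\Sigma)=\{\Delta:\ \Delta_{A_I\cup S_I,\,A_I}\,b=0\ \text{ for all } I\in\cI \text{ and } b\in\cC_I(\Sigma)\}.
\end{equation}
It is a linear space and does not depend on $\pi$.

The function $\Delta\mapsto\rho(\Sigma+\Delta)-\rho(\Sigma)$, restricted to $\cD(\Sigma)$, is analytic near zero. Let $\nu=\nu(\Sigma)$ be the lowest degree in its Taylor series, with $\nu=\infty$ if it vanishes identically. The optimal rate will be
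\begin{equation}\label{eq:rate}
r_n=\begin{cases} n^{-1/2}, & \nu=\infty,\\ (\log n)^{-\nu}, & \nu<\infty.\end{cases}
\end{equation}

\subsection{Uncertainty region}
We call a region \emph{valid} if it covers $\rho(\Sigma)$ with probability at least $1-\alpha$ for every $(\theta,\pi)\in\cM_\epsilon$. Our region inverts two tests. Write $\E_n$ for the sample mean. For $I\in\cI$, $A=A_I$ and $t\in\mathbb{R}^A$ let
\[
\widehat w_I(t;\theta)=\Pi_I(\Sigma)\,\E_n\big[Z_I\,(X_A-\mu_A-\im\,\Sigma_{AA}t)\,e^{\im t^TX_A}\big],
\]
and let $\|w\|^2=\int|w(t)|^2\phi(t)\,dt$, where $\phi$ is the standard normal density. The first test accepts $\theta$ if
\begin{equation}\label{eq:test1}
n\sum_{I\in\cI}\|\widehat w_I(\cdot\,;\theta)\|^2\le\frac{2}{\alpha}\sum_{I\in\cI}\tr\big\{\Sigma_{A_IA_I}+(\Sigma_{A_IA_I})^2\big\}.
\end{equation}
The summands on the left are kernel Stein discrepancies \citep{Chw}, restricted to the directions that selection cannot affect.

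The second test compares tails, as is done for unstructured mechanisms by \citet{Ma24} and \citet{Verchand}. Let $\widehat F_a(t)$ be the proportion of the $n$ individuals who are complete cases and have $a^TX_P\le t$. Let $F_a(t;\theta)=\pr_\theta(a^TX_P\le t)$ and $d_n^2=\log\{4p(p+1)/\alpha\}/(2n)$. The test accepts $\theta$ if
\begin{equation}\label{eq:test2}
\epsilon^KF_a(t;\theta)-d_n\le\widehat F_a(t)\le F_a(t;\theta)+d_n
\end{equation}
for all $t\in\mathbb{R}$ and all $a=\pm(e_j+e_l)$, $1\le j\le l\le p$. The uncertainty region is
\[
\mathrm{UR}=\{\rho(\Sigma):\ \theta\in\Theta\text{ satisfies (\ref{eq:test1}) and (\ref{eq:test2})}\}.
\]

\begin{theorem}\label{th:upper}
For every missingness graph and every $n$, the region $\mathrm{UR}$ is valid. If the true $(\theta,\pi)\in\cM_\epsilon$ satisfies the regularity assumptions in Appendix~\ref{app:A}, and if $\nu=\infty$ or $\epsilon>0$, then $\diam\mathrm{UR}=O_p(r_n)$.
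\end{theorem}

\noindent Appendix~\ref{app:A} contains the proof. The regularity assumptions ask that complete cases occur, that the matrices $\Sigma_{S_IA_I}$ have full rank, and that selection makes the regression of unobserved causes on observed variables nonlinear. The second holds for almost every $\Sigma$. The third generalizes the nonlinearity of the inverse Mills ratio. For mechanisms bounded away from zero it requires only that $c_I$ really depends on each direction of its unobserved causes. Both are automatic when $S_I\subseteq A_I$ for all $I\in\cI$. None of the assumptions is needed for coverage.

\subsection{Optimality}
The next result shows that no other use of the data improves on the rate (\ref{eq:rate}).

\begin{theorem}\label{th:lower}
Consider any missingness graph and $\alpha<1/2$. Let the true $\theta$ be interior to $\Theta$, and let $\epsilon+\kappa\le\pi_k\le1-\kappa$ for all $k$ and some $\kappa>0$. For every $\beta>0$ there is $c>0$ such that every sequence of valid regions $R_n$ satisfies
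\[
\liminf_{n\to\infty}\ \pr(\diam R_n\ge c\,r_n)\ge1-2\alpha-\beta .
\]
If $S_1,\ldots,S_K$ have a common element, the same holds for regions that are required to be valid only for mechanisms without frailty.
\end{theorem}

\noindent This is proved in Appendix~\ref{app:B}. The bound holds at each such $(\theta,\pi)$, and not only at a least favorable one. The last statement covers the usual assumption that the hurdles are independent given $X$, as soon as they may all depend on one common covariate.

\begin{corollary}\label{cor:dich}
For each missingness graph exactly one of the following holds:
\begin{enumerate}
\item[(i)] $r_n=n^{-1/2}$ for almost every $\Sigma$;
\item[(ii)] $r_n=1/\log n$ for almost every $\Sigma$.
\end{enumerate}
For almost every $\Sigma$, the derivative of $\rho$ at $\Sigma$ vanishes on $\cD(\Sigma)$ if and only if (i) holds.
\end{corollary}

\noindent See Appendix~\ref{app:C} for the proof. We call the graph \emph{root-$n$} for $\rho$ in case (i) and \emph{logarithmic} in case (ii). A graph can thus be classified, with probability one and before any data are collected, by drawing $\Sigma$ from a density and solving the linear system (\ref{eq:D}).

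\section{Application}
\label{sec:app}
We now solve the linear system for three classes of designs. The proofs are in Appendix~\ref{app:C}.

Consider dropout first. Let $A_0\subsetneq A_1\subsetneq\cdots\subsetneq A_K=P$, where $A_t$ indexes the variables measured up to wave $t$ and $A_0$ the fully observed ones. Let $T_t=S_1\cup\cdots\cup S_t$ be the causes of dropout up to wave $t$, with $T_0=\emptyset$. They may be past, current, future or latent variables.

\begin{theorem}\label{th:dropout}
Let $t^*$ be the last wave $t\ge1$ with $|T_t|>|A_{t-1}|$, and let $t^*=0$ if there is none. The dropout graph is root-$n$ for $\rho$ if and only if $T_{t^*}\subseteq\{3,\ldots,p\}$.
\end{theorem}

\noindent For example, with one incomplete and three fully observed normal variables, dropout may have any three causes, but not four. For a single wave with measured causes, the sufficiency of such a count goes back to \citet{LW}.

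The second result applies to arbitrary patterns. No variable has to be excluded from all the mechanisms, and $p$ may be arbitrarily large.

\begin{theorem}\label{th:few}
Let $d\ge1$. If the missingness of each variable has at most $d$ causes, that is $|S_{I_j}|\le d$, and at least $2d-1$ variables are fully observed, then the graph is root-$n$ for every partial correlation. The number $2d-1$ cannot be reduced.
\end{theorem}

\noindent With $d=1$ this includes the self-censoring model of \citet{Brown}. It also includes MDM A, B and C with at least one covariate, unknown links and correlated propensities.

For contrast, suppose that $X_1$ and $X_2$ have separate hurdles, each depending on its own variable and on the fully observed $X_3,\ldots,X_p$, with $p\ge3$. The only restriction in (\ref{eq:D}) is then that the covariance matrix of the covariates stays fixed, so $\nu=1$ for every $\Sigma$. By Theorem~\ref{th:lower} the rate is $1/\log n$ even if the hurdles are independent given $X$, although that model is nonparametrically identified under completeness \citep{Li}.

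The third result shows that the patterns can carry much more information jointly than separately. A self-censored block of $r$ variables, taken alone, needs $r$ fully observed variables by Theorem~\ref{th:dropout}. With several blocks, one can be enough.

\begin{theorem}\label{th:blocks}
Let one variable be fully observed, and let the other $p-1$ form $K$ self-censored blocks of equal size. If $p\le2^{K-2}$, the graph is root-$n$ for every partial correlation. If $p>2^K$, it is logarithmic for at least one.
\end{theorem}

\noindent Thus one fully observed variable suffices for twelve questionnaires of 85 items each, where each questionnaire is skipped with a probability that depends arbitrarily on all its answers and on a shared frailty.

\section{Discussion}
\label{sec:disc}
The ignorance space tells how many sensitivity parameters a design needs and which ones. The data locate $\Sigma_{PP}$ at the rate $n^{-1/2}$ up to the addition of $\Delta_{PP}$ with $\Delta\in\cD(\Sigma)$, and along these directions they give only logarithmic precision. For a logarithmic graph, a sensitivity analysis such as that of \citet{GdL} is therefore the practical option, and coordinates on this space are its natural parameters. Theorem~\ref{th:lower} is a completeness statement in the spirit of \citet{Evans}, who showed that a known list of equality constraints is complete for discrete models with latent variables.

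Some limits should be stated. The lower bounds hold in any model that contains ours, whereas the upper bounds use normality. The results concern rates. The constants depend on $(\theta,\pi)$ and can be very large, for instance for large blocks or nearly linear inverse Mills ratios; see \citet{Bucker} on the cost of weak shadow variables. Our critical values are conservative, and we have not studied the computation or the finite sample length of the region. Where the regularity assumptions fail, the region remains valid, but we have not determined the optimal rate. Finally, if the hurdles are known to be independent given $X$ and have no common cause, this independence may carry further information, and Theorem~\ref{th:lower} does not apply to that smaller model.

\appendix
\section{Coverage and length}
\label{app:A}
In the appendices $C$ denotes a constant that may change from line to line and may depend on the graph, $\Theta$, $\epsilon$ and the true $(\theta,\pi)$. When $I$ is fixed we write $A=A_I$, $S=S_I$, $c=c_I$ and $X_S=(U,V)$. Here $U=X_{S\cap A}$ contains the observed causes and $V=X_{S\setminus A}$ the unobserved ones. We write $c*\phi_\Lambda$ for the convolution of $c(u,v)$, in $v$, with the $\mathcal{N}(0,\Lambda)$ density.

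\medskip
\noindent\textbf{Regularity assumptions.}
\begin{enumerate}
\item\label{a1} $\pr(Z_1=\cdots=Z_p=1)>0$.
\item\label{a2} For each $I\in\cI$, $\Sigma_{SA}$ has rank $\min(|S|,|A|)$.
\item\label{a3} For each $I\in\cI$ with $|A|>|S|$, there is no $\gamma\ne0$ such that $\E(\gamma^TV\mid X_A,Z_I=1)$ equals an affine function of $X_A$ almost surely given $Z_I=1$.
\end{enumerate}

Let $B=\Sigma_{S\setminus A,A}\Sigma_{AA}^{-1}$. Given $X_A=x$, the vector $V$ is normal with mean $m(x)=\mu_{S\setminus A}+B(x-\mu_A)$ and a nonsingular covariance matrix $\Lambda$. Put $\tilde c=c*\phi_\Lambda$ and let $f$ be the density of $X_A$. The measure $\pr(X_A\in dx,Z_I=1)$ has density $q(x)=f(x)\tilde c(x_{S\cap A},m(x))$. Where $q>0$, differentiation of the convolution gives
\begin{equation}\label{eq:mills}
\lambda(x):=(\nabla_v\log\tilde c)(x_{S\cap A},m(x))=\Lambda^{-1}\{\E(V\mid X_A=x,Z_I=1)-m(x)\}.
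\end{equation}

To justify the reading of assumption~\ref{a3} given after Theorem~\ref{th:upper}, suppose that $c$ is bounded away from zero and that $\gamma^T\lambda$ is affine. It is then bounded, hence constant. By assumption~\ref{a2} the map $x\mapsto(x_{S\cap A},m(x))$ is onto, so $\log\tilde c$ has a constant derivative along $\gamma$. This constant is zero because $\log\tilde c$ is bounded. Since Gaussian convolution is injective, $c$ is invariant almost everywhere under translations of $v$ along $\gamma$.

For a candidate value $\theta'=(\mu',\Sigma')$ let $w_I(t;\theta')=\E\,\widehat w_I(t;\theta')$, the expectation being under the true $(\theta,\pi)$. The next lemma rests on the idea behind non-Gaussian component analysis \citep{Blanchard}: the normal directions of a distribution can be found by integration by parts.

\begin{lemma}\label{lem:dist}
Under assumptions~\ref{a1}--\ref{a3}, for every $\theta'\in\Theta$ the distance from $\Delta=\Sigma'-\Sigma$ to $\cD(\Sigma)$ is at most $C\sum_{I\in\cI}\|w_I(\cdot\,;\theta')\|$.
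\end{lemma}

\begin{proof}
Fix $I$ and write $\Pi=\Pi_I(\Sigma)$, $\Pi'=\Pi_I(\Sigma')$ and $w=w_I(\cdot\,;\theta')$. Since $\cD(\Sigma)$ is the kernel of a fixed linear map, it suffices to prove
\begin{equation}\label{eq:goal}
|\Delta_{A\cup S,A}\Pi|\le C\|w\|.
\end{equation}
If $|A|\le|S|$, then $\Pi=0$ by assumption~\ref{a2}. Suppose that $|A|>|S|$.

Take a unit vector $b\in\cC_I(\Sigma')$ and put $a=\Sigma'_{AA}b$. Then $a_{S\cap A}=0$, so $q$ is smooth along $a$, with an integrable derivative. Integration by parts along $a$ and (\ref{eq:mills}) give
\begin{equation}\label{eq:stein}
b^Tw(t)=\int\{b^T(x-\mu'_A)-\im\,a^Tt\}e^{\im t^Tx}q(x)\,dx
=\int\{\ell(x)+\gamma^T\lambda(x)\}e^{\im t^Tx}q(x)\,dx,
\end{equation}
where $\ell(x)=b^T(x-\mu'_A)-a^T\Sigma_{AA}^{-1}(x-\mu_A)$ and $\gamma=Ba$.

The norm $\|\cdot\|$ of the last integral is a seminorm on the finite dimensional space of all pairs $(\ell,\gamma)$ with $\ell$ affine, and this seminorm does not depend on $\theta'$. If it vanishes, then $\ell+\gamma^T\lambda=0$ almost everywhere on $\{q>0\}$. Assumption~\ref{a3} gives $\gamma=0$, and assumption~\ref{a1} then gives $\ell=0$. It is therefore a norm, so that $|\nabla\ell|+|\gamma|\le C\|w\|$. Using $\Sigma'_{SA}b=0$ we have
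\[
\nabla\ell=-\Sigma_{AA}^{-1}\Delta_{AA}b,\qquad \gamma=-\Delta_{S\setminus A,A}b+B\Delta_{AA}b .
\]
Hence $|\Delta_{A\cup S,A}\Pi'|\le C\|w\|$.

It remains to replace $\Pi'$ by $\Pi$. From $\Sigma_{SA}\Pi'=-\Delta_{SA}\Pi'$ we get $|\Pi'-\Pi\Pi'|\le C\|w\|$. Also $\rank\Pi'\ge|A|-|S|=\rank\Pi$. If $|\Pi'-\Pi\Pi'|<1$, the ranks are equal and $|\Pi'-\Pi|=|\Pi'-\Pi\Pi'|$, both being the sine of the largest principal angle. Otherwise $|\Pi'-\Pi|\le1=|\Pi'-\Pi\Pi'|$. As $\Delta$ is bounded, (\ref{eq:goal}) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
\textbf{Coverage.} Identity (\ref{eq:stein}) holds for every $I$ without the regularity assumptions. At $\theta'=\theta$ it has $\ell=0$ and $\gamma=0$, so $\widehat w_I(t;\theta)$ has mean zero. Therefore
\[
n\,\E\|\widehat w_I(\cdot\,;\theta)\|^2\le\int(\tr\Sigma_{AA}+|\Sigma_{AA}t|^2)\phi(t)\,dt=\tr\{\Sigma_{AA}+(\Sigma_{AA})^2\}.
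\]
By Markov's inequality, (\ref{eq:test1}) fails with probability at most $\alpha/2$. Next, $\E\widehat F_a(t)$ lies between $\epsilon^KF_a(t;\theta)$ and $F_a(t;\theta)$. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart}, with incomplete cases placed at $+\infty$, gives $\pr(\sup_t|\widehat F_a-\E\widehat F_a|>d)\le2e^{-2nd^2}$ for $d>0$. There are $p(p+1)$ vectors $a$, so (\ref{eq:test2}) fails with probability at most $\alpha/2$.

\textbf{Length when $\nu=\infty$.} The function $\widehat w_I(t;\theta')$ is linear in the sample means of $Z_Ie^{\im t^TX_A}$, $Z_It\,e^{\im t^TX_A}$ and $Z_IX_Ae^{\im t^TX_A}$, with coefficients bounded on $\Theta$. Thus $\sup_{\theta'\in\Theta}\|\widehat w_I-w_I\|=O_p(n^{-1/2})$. By (\ref{eq:test1}) and Lemma~\ref{lem:dist}, uniformly over accepted $\theta'$,
\begin{equation}\label{eq:split}
\Sigma'=\Sigma+\Delta_0+O_p(n^{-1/2})\quad\text{for some }\Delta_0\in\cD(\Sigma).
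\end{equation}
If $\nu=\infty$, then by analyticity $\rho$ is constant on the convex set of positive definite matrices in $\Sigma+\cD(\Sigma)$. Since $\rho$ is Lipschitz on a neighborhood of $\Theta$, the claim follows.

\textbf{Length when $\nu<\infty$ and $\epsilon>0$.} For accepted $\theta'$, (\ref{eq:test2}) gives $\epsilon^KF_a(t;\theta')\le F_a(t;\theta)+O_p(n^{-1/2})$ uniformly, and the same with $\theta$ and $\theta'$ interchanged. Let $a^TX_P$ have mean and standard deviation $(\xi,s)$ under $\theta$ and $(\xi',s')$ under $\theta'$. Take $R^2=(\log n)/2$ and $t=\xi'-s'R$, and let $\Phi$ be the standard normal distribution function. Since $n^{1/2}\Phi(-R)\to\infty$, with probability tending to one
\[
\Phi\{(\xi'-\xi-s'R)/s\}\ge\epsilon^K\Phi(-R)/2 .
\]
The inequality $\Phi(-R-x)\le e^{-Rx}\Phi(-R)$, $x\ge0$, now yields $(s'R+\xi-\xi')/s\le R+C/R$. Adding the same bound for $-a$ gives $s'/s\le1+C/R^2$. By symmetry $s/s'\le1+C/R^2$. Hence $|\Sigma'_{PP}-\Sigma_{PP}|\le C/\log n$, and the $PP$ block of $\Delta_0$ in (\ref{eq:split}) is $O_p(1/\log n)$.

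By linearity there is $\Delta_1\in\cD(\Sigma)$ with the same $PP$ block as $\Delta_0$ and with $|\Delta_1|=O_p(1/\log n)$. As $\rho$ depends only on this block,
\[
|\rho(\Sigma')-\rho(\Sigma)|\le C|\Delta_1|^\nu+O_p(n^{-1/2})=O_p(r_n).\qedhere
\]
\end{proof}

\section{The lower bound}
\label{app:B}
We work under the assumptions of Theorem~\ref{th:lower}. The mean is never perturbed, so we take $\mu=0$. To conceal a change of $\Sigma$ we must alter all the functions $c_I$, and the altered functions must still come from one mechanism of the form (\ref{eq:mech}). Lemma~\ref{lem:glue} describes alterations for which this is so, and Lemma~\ref{lem:hide} shows that they suffice.

For a nonempty set $I$ of hurdles, call a function $h$ \emph{$I$-local of size $a$} if
\[
h(x)=a\,\E\prod_{k\in I}h_k(x_{S_k},\zeta)
\]
for some random element $\zeta$ and measurable functions $h_k$ with values in $[-1,1]$. Such a function also has every larger size. Sizes add under sums and differences, by mixing the representations. If $I$ and $J$ are disjoint, the product of an $I$-local and a $J$-local function is $(I\cup J)$-local, and the sizes multiply. The function $c_I$ is $I$-local of size one.

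The random signs in the next proof are a standard device for local hidden variable models; see \citet{Brunner} for a review of these models.

\begin{lemma}\label{lem:glue}
There is $a_0>0$ with the following property. If $h_I$ is $I$-local of size $a_0$ for each nonempty $I\subseteq\{1,\ldots,K\}$, then there is a mechanism $\pi'$ with $\epsilon\le\pi'_k\le1$ and $c'_I=c_I+h_I$ for all these $I$.
\end{lemma}

\begin{proof}
With $c_\emptyset=1$, define $g_I$ recursively by
\[
\sum_{\emptyset\ne J\subseteq I}g_J\,c_{I\setminus J}=h_I .
\]
By induction $g_J$ is $J$-local of size $Ca_0$. For small $a_0$ we can therefore write
\[
g_J(x)=\frac{\kappa^{|J|}}{2^K-1}\,\E\prod_{k\in J}g_{J,k}(x_{S_k},\zeta_J),\qquad |g_{J,k}|\le1 .
\]
Enlarge the frailty as follows, independently of $\eta$. Draw a nonempty set $J$ of hurdles uniformly. Given $J$, draw $\zeta_J$ and, independently, signs $(s_k)_{k\in J}$ uniformly among those with product one. Put $\pi'_k=\pi_k+\kappa s_kg_{J,k}(x_{S_k},\zeta_J)$ for $k\in J$, and $\pi'_k=\pi_k$ otherwise. Then $\epsilon\le\pi'_k\le1$. The product of the signs over a nonempty proper subset of $J$ has mean zero. Expanding $\E\prod_{k\in I}\pi'_k$ thus gives $c_I+\sum_{\emptyset\ne J\subseteq I}g_Jc_{I\setminus J}=c_I+h_I$.
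\end{proof}

For $I\in\cI$ and a bounded function $g$ of $x_S$, let $Q_I(\Sigma,g)$ be the signed measure that gives a set $H\subseteq\mathbb{R}^A$ the mass $\E_\Sigma\{g(X_S)1(X_A\in H)\}$.

\begin{lemma}\label{lem:hide}
There is $C$ such that the following holds. Let $I\in\cI$ be nonempty, $\Delta\in\cD(\Sigma)$, $\delta=|\Delta|$, $R\ge1$ and $\delta R^2\le1/C$. Then there is an $I$-local function $h$ of size $C\delta R^2$ with
\[
\|Q_I(\Sigma+\Delta,c+h)-Q_I(\Sigma,c)\|_{TV}\le Ce^{-R^2/C}.
\]
\end{lemma}

\begin{proof}
Exact concealment would require a Gaussian deconvolution of $c$, which need not exist. We approximate it by an average of translates and modulations of $c$, because these operations preserve locality. Such representations of operators are familiar from time-frequency analysis \citep[Ch.~14]{Groch}. Put $\Sigma'=\Sigma+\Delta$. If $S=\emptyset$, then $\Delta_{AA}=0$ and we take $h=0$. Otherwise we proceed as follows, omitting any variable of dimension zero.

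\textbf{Reduction.} Let $W$ consist of the variables $b^TX_A$ for $b$ in a basis of $\cC_I(\Sigma)$. Complete $(U,W)$ to an invertible linear transformation $(U,Y,W)$ of $X_A$, with $Y$ uncorrelated with $(U,W)$ under $\Sigma$. Then $W$ is independent of $(U,Y,V)$ under $\Sigma$. By (\ref{eq:D}) this is also true under $\Sigma'$, and $W$ has the same law under both. It is therefore enough to compare the two measures on $(U,Y)$.

Under $\Sigma$, let $f$ be the density of $(U,Y)$, and let $V$ given $(U,Y)=(u,y)$ be $\mathcal{N}(Fu+Gy,\Lambda)$. Primes denote the same objects under $\Sigma'$; the matrices differ by $O(\delta)$. The matrix $G$ is injective. Otherwise some nonzero combination of $Y$ would be uncorrelated with $(U,V)$, and would thus be a combination of $W$. For small $\delta$, $G'$ therefore has a left inverse $L$ with $|L|\le C$.

For $z=(u,v)$ put $y(z)=L(v-F'u)$ and
\[
\psi_0(z)=\log(f/f')(u,y(z)),\qquad Mz=(F-F')u+(G-G')y(z).
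\]
The quadratic polynomial $\psi_0$ and the matrix $M$ have coefficients $O(\delta)$. Define operators by
\[
\cS g=g*\phi_{\Lambda'},\qquad \cT g(z)=e^{\psi_0(z)}(g*\phi_\Lambda)(u,v+Mz).
\]
At $z=(u,F'u+G'y)$ we have $y(z)=y$, and the two measures have densities $f'(u,y)\,\cS(c+h)(z)$ and $f'(u,y)\,\cT c(z)$. With $\widehat X=(U,F'U+G'Y)$, we must bound
\begin{equation}\label{eq:L1}
\E_{\Sigma'}\big|\cS h(\widehat X)-(\cT-\cS)c(\widehat X)\big| .
\end{equation}

\textbf{Plane waves.} For $g_\omega(z)=e^{\im\omega^Tv}$ we have
\[
\cT g_\omega(z)=\exp\{\psi_0(z)+\im\,\omega^T(v+Mz)-\omega^T\Lambda\omega/2\},
\]
an entire function of $z$. Let $N_1,N_2$ be independent $\mathcal{N}(0,\Lambda')$ vectors. For small $\delta$ the following Gaussian integral converges and has the form
\[
\E\,\cT g_\omega(u,v+\im N_1)=g_\omega(z)\,e^{\psi(z,\omega)},
\]
where $\psi$ is a complex polynomial of degree at most two in $(z,\omega)$. Its coefficients are smooth functions of $(\psi_0,M,\Lambda,\Lambda')$, and they vanish when $\psi_0=0$, $M=0$ and $\Lambda'=\Lambda$. Hence they are $O(\delta)$. The law of $N_2+\im N_1$ is invariant under multiplication by complex numbers of modulus one. The mean value property therefore gives
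\begin{equation}\label{eq:wave}
\cS(g_\omega e^{\psi(\cdot,\omega)})(z)=\E\,\cT g_\omega(u,v+N_2+\im N_1)=\cT g_\omega(z),
\end{equation}
where the expectation converges absolutely for small $\delta$.

\textbf{Construction.} A Schwartz function $a$ on $\mathbb{R}^d$ can be written $a(\omega)=\int\check a(\tau)e^{\im\omega^T\tau}d\tau$. Integration by parts shows that
\begin{equation}\label{eq:wiener}
\|\check a\|_1\le C\max\{\|\partial a\|_1:\ \partial\text{ a partial derivative of order }0,\ldots,d+1\}.
\end{equation}
The left side is unchanged if $a$ is replaced by $a(R\,\cdot)$.

In each dimension fix a smooth even function $\chi$ with values in $[0,1]$, equal to one on the unit ball and to zero outside the ball of radius two. Define $\mathsf{k}$, $h_0$ and $h$ by
\begin{gather*}
\int\mathsf{k}(z,\tau)e^{\im\omega^T\tau}d\tau=(e^{\psi(z,\omega)}-1)\chi(\omega/R),\\
h_0(z)=\int\mathsf{k}(z,\tau)\,c(u,v+\tau)\,d\tau,\qquad h(z)=\chi(z/R)\re h_0(z).
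\end{gather*}
For $|\omega|\le2$, the function $\psi(z,R\omega)$ and its derivatives in $\omega$ are $O(\delta R^2+\delta|z|^2)$. By (\ref{eq:wiener}),
\begin{equation}\label{eq:growth}
|h_0(z)|\le\int|\mathsf{k}(z,\tau)|\,d\tau\le Ce^{C\delta|z|^2}.
\end{equation}
Let $c_R$ be the convolution of $c$, in $v$, with the real integrable function whose Fourier transform is $\chi(\omega/R)$. We claim that
\begin{equation}\label{eq:exact}
\cS h_0=(\cT-\cS)c_R .
\end{equation}
Fix $z=(u,v)$. By (\ref{eq:growth}) and Fubini's theorem, each side is the integral of $c(u,\cdot)$ against an integrable function that does not depend on $c$. When $c$ is replaced by $g_\omega$, both sides equal $\chi(\omega/R)(\cT-\cS)g_\omega(z)$, by (\ref{eq:wave}). The two integrable functions thus have the same Fourier transform, which proves (\ref{eq:exact}).

\textbf{Error.} The right side of (\ref{eq:exact}) is real, so
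\[
\cS h-(\cT-\cS)c=\cS(h-\re h_0)-(\cT-\cS)(c-c_R).
\]
Note that $\cS g(\widehat X)=\E_{\Sigma'}\{g(X_S)\mid U,Y\}$. By (\ref{eq:growth}), for small $\delta$ the first term contributes to (\ref{eq:L1}) at most
\[
C\,\E_{\Sigma'}\big\{e^{C\delta|X_S|^2}1(|X_S|>R)\big\}\le Ce^{-R^2/C}.
\]
Applying (\ref{eq:wiener}) to $\{1-\chi(\omega/R)\}e^{-\omega^T\Lambda\omega/2}$ gives $\sup|(c-c_R)*\phi_\Lambda|\le Ce^{-R^2/C}$, and likewise for $\Lambda'$. Since $\E_{\Sigma'}e^{\psi_0(\widehat X)}=1$, the second term also contributes at most $Ce^{-R^2/C}$.

\textbf{Locality.} Let $a(z,\omega)=(e^{\psi(z,\omega)}-1)\chi(z/R)\chi(\omega/R)$. The function $a(Rz,R\omega)$ is supported in a fixed ball, and it and its derivatives of any fixed order are $O(\delta R^2)$. Applying (\ref{eq:wiener}) in all the variables gives $\|\check a\|_1\le C\delta R^2$, and
\[
h(z)=\re\iint\check a(\xi,\tau)\,e^{\im\xi^Tz}\,c(u,v+\tau)\,d\xi\,d\tau .
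\]
The translate $c(u,v+\tau)$ is the mean over $\eta$ of a product of translates of the $\pi_k$, $k\in I$. Assign each coordinate of $z$ to one hurdle in $I$ of which it is a cause; then $e^{\im\xi^Tz}$ also factors over $k\in I$. Draw $(\xi,\tau)$ with density proportional to $|\check a|$ and absorb the phase of $\check a$ in one factor. The double integral becomes $\|\check a\|_1$ times the mean of a product over $k\in I$ of complex functions of $x_{S_k}$, each bounded by one. Splitting each factor into real and imaginary parts shows that $h$ is $I$-local of size $2^K\|\check a\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Suppose that $(\theta',\pi')\in\cM_\epsilon$ gives the data a law within total variation distance $\beta$ of the true one. A valid region then contains both $\rho(\Sigma)$ and $\rho(\Sigma')$ with probability at least $1-2\alpha-\beta$. It is enough to find, for large $n$, such a pair with $|\rho(\Sigma')-\rho(\Sigma)|\ge c\,r_n$.

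If $\nu=\infty$, take $\pi'=\pi$ and $\Sigma'=\Sigma+c_1n^{-1/2}(e_1e_2^T+e_2e_1^T)$ with $c_1$ small. The Kullback--Leibler divergence between the full samples is $O(c_1^2)$. Given $X_3,\ldots,X_p$, the covariance of $X_1$ and $X_2$ changes by $c_1n^{-1/2}$ and their variances do not change, as required.

If $\nu<\infty$, choose $\Delta_0\in\cD(\Sigma)$ at which the Taylor term of degree $\nu$ is nonzero, and put $\Sigma'=\Sigma+c_1\Delta_0/\log n$. Then $|\rho(\Sigma')-\rho(\Sigma)|$ is of exact order $(\log n)^{-\nu}$. Apply Lemma~\ref{lem:hide} to each nonempty $I\in\cI$, with $R^2=2C\log n$ for the constant $C$ of that lemma. For small $c_1$ the resulting functions $h_I$ have size $a_0$. Put $h_I=0$ for $I\notin\cI$. Lemma~\ref{lem:glue} gives a mechanism $\pi'$ with
\[
\|Q_I(\Sigma',c'_I)-Q_I(\Sigma,c_I)\|_{TV}\le Cn^{-2},\qquad I\in\cI.
\]
This includes $I=\emptyset$, because the fully observed variables keep their law. For $B\subseteq P$, inclusion--exclusion gives
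\[
\pr(X_B\in\cdot\,,\ \text{exactly $B$ is observed})=\sum_{B\subseteq B'\subseteq P}(-1)^{|B'\setminus B|}\,\pr(X_B\in\cdot\,,\ Z_j=1\text{ for all }j\in B').
\]
Each term is a marginal of $Q_I$ with $I=\bigcup_{j\in B'}I_j$. The laws of one observation thus differ by $O(n^{-2})$, and those of the sample by $O(n^{-1})$.

For the last statement we encode the frailty in the fine digits of a common cause $X_s$, an idea used by \citet{SP} for conditional independence testing. Take any $(\theta',\pi')\in\cM_\epsilon$, independent copies $(\eta_l)_{l\in\mathbb{Z}}$ of its frailty, and $\tau>0$. For each realization of these copies, the functions
\[
x_{S_k}\mapsto\pi'_k(x_{S_k},\eta_{\lfloor x_s/\tau\rfloor})
\]
form a mechanism without frailty that is bounded below by $\epsilon$. Coverage holds for each of these mechanisms, hence on average over the copies. The averaged law of the sample agrees with its law under $(\theta',\pi')$ on the event that the $n$ values of $\lfloor X_s/\tau\rfloor$ are distinct. The probability of this event tends to one as $\tau\to0$. Validity without frailty therefore implies validity on all of $\cM_\epsilon$.
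\end{proof}

\section{Classification of graphs}
\label{app:C}
We use repeatedly that a rational function of $\Sigma$ which is nonzero at one point is nonzero almost everywhere. In particular, all minors of $\Sigma$ are nonzero for almost every $\Sigma$. The derivatives of $\rho$ become rational after multiplication by $\sqrt{\Omega_{11}\Omega_{22}}$. If $\Delta\in\cD(\Sigma)$ and $I\in\cI$, the symmetric matrix $\Delta_{AA}$ vanishes on the kernel of $\Sigma_{SA}$, so that
\begin{equation}\label{eq:H}
\Delta_{AA}=\Sigma_{AS}H\Sigma_{SA}\quad\text{for some symmetric }H.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:dich}]
Where all minors are nonzero, the projections $\Pi_I(\Sigma)$ are rational in $\Sigma$. Consider the linear system (\ref{eq:D}), and the same system with the added equation that the derivative of $\rho$ along $\Delta$ is zero. Both have their maximal ranks on an open set of full measure, on which we may assume all minors nonzero. If these ranks differ, then $\nu=1$ on that set. If they agree, the derivative vanishes on $\cD(\Sigma)$ throughout the set. In that case take $\Sigma$ in the set and a small $\Delta\in\cD(\Sigma)$. For $0\le t\le1$ we have $\cC_I(\Sigma+t\Delta)\supseteq\cC_I(\Sigma)$, with equality because the dimensions agree. Hence $\cD(\Sigma+t\Delta)=\cD(\Sigma)$, and $\rho(\Sigma+t\Delta)$ has derivative zero in $t$. Thus $\nu=\infty$.
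\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dropout}]
Here the pairs $(A_I,S_I)$ are $(A_t,T_t)$, $t=0,\ldots,K$.

\textbf{Sufficiency.} Let all minors be nonzero and $\Delta\in\cD(\Sigma)$. By (\ref{eq:H}), $\Delta_{PP}=\Sigma_{PT_t}H\Sigma_{T_tP}$ for $t=K$. Suppose this holds for some $t>t^*$. Restrict it to $A_{t-1}$ and compare with (\ref{eq:H}) for wave $t-1$. Since $\Sigma_{A_{t-1}T_t}$ is injective, $H$ vanishes outside $T_{t-1}\times T_{t-1}$. By induction the representation holds for $t=t^*$. If $T_{t^*}\subseteq\{3,\ldots,p\}$, it gives $\Delta_{PP}\Omega e_j=0$ for $j=1,2$. Adding $\Delta$ then leaves the first two columns of $\Omega$ unchanged, so $\nu=\infty$.

\textbf{Necessity.} Suppose that $T_{t^*}$ contains $1$, $2$ or a latent index. Put $A=A_{t^*-1}$, and choose $T\subseteq T_{t^*}$ of size $|A|+1$ containing such an index. Choose $j\in T\setminus A$, latent if possible. When $\Sigma_{A,T\setminus\{j\}}$ is nonsingular, there is a unique $h$ supported on $T$ with $h_j=1$ and $(\Sigma h)_A=0$, and it is rational in $\Sigma$. Put $v=\Sigma h$. Then $vv^T\in\cD(\Sigma)$: for $t<t^*$ we have $v_{A_t}=0$, and for $t\ge t^*$ the vector $v_{A_t}$ lies in the range of $\Sigma_{A_tT_t}$. It remains to find one such $\Sigma$ at which (\ref{eq:deriv}) is nonzero.

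We first note that (\ref{eq:deriv}) is not identically zero in $\Omega$ when $g=\Omega e_i$. For $i=1,2$ it equals $-\rho(1-\rho^2)\Omega_{ii}/2$, and for $i\ge3$ it is a positive multiple of $\Omega_{1i}\Omega_{2i}$ when $\rho=0$. If $j$ is latent, take $\Sigma_{Pj}$ to be a small multiple of $e_i$, with $i\in P\setminus A$. Then $h=e_j$ and $g$ is a multiple of $\Omega e_i$, so almost every choice of the other entries will do.

If $T\subseteq P$, then $g=h_P$. Expression (\ref{eq:deriv}) is nonzero whenever $\rho\ne0$ and exactly one of $h_1,h_2$ is nonzero. When $T$ contains only one of $1$ and $2$, this holds if all minors are nonzero, by Cramer's rule. When $T$ contains both, choose $l\in\{1,2\}\setminus\{j\}$. Give the variables other than $X_j$ a covariance matrix with nonzero minors, and let $X_j$ be $X_l$ plus independent noise. Then $h=e_j-e_l$ and $\rho\ne0$. If $j\ge3$, exactly one of $h_1,h_2$ is nonzero. If $j\le2$, then $g$ is a multiple of $\Omega e_j$. In both cases (\ref{eq:deriv}) is nonzero.
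\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:few}]
Let all minors be nonzero and $\Delta\in\cD(\Sigma)$. By (\ref{eq:H}), if $\Delta_{BB}=0$ for some $B\subseteq A_I$ with $|B|\ge|S_I|$, then $\Delta_{A_IA_I}=0$. Let $O$ index the fully observed variables, so that $\Delta_{OO}=0$. For $j,l\in P\setminus O$, apply this fact first with $I=I_j$ and $B=O$, and then with $I=I_j\cup I_l$ and $B=O\cup\{j\}$. It follows that $\Delta_{PP}=0$.

For sharpness take $p=2d$, $O=\{3,\ldots,p\}$, $I_1=\{1\}$ and $I_2=\{2\}$. Let $S_1\ni1$ and $S_2\ni2$ partition $P$ into sets of size $d$. For $I=\{1,2\}$ we have $\cC_I=\{0\}$, and for every other $I$ the set $A_I\cup S_I$ omits $1$ or $2$. Hence $e_1e_2^T+e_2e_1^T\in\cD(\Sigma)$ and $\nu=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:blocks}]
There are no latent causes, so we take $m=p$. Let $X_p$ be fully observed and let the blocks $B_1,\ldots,B_K$ have size $r$. Each $\cC_I(\Sigma)$ is spanned by one vector $b_I$, which gives the residual of the regression of $X_p$ on the blocks in $I$. We extend $b_I$ by zeros to $\mathbb{R}^p$. It is rational in $\Sigma$.

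\textbf{The case $p>2^K$.} Some $v\ne0$ is orthogonal to all the $b_I$. Then $vv^T\in\cD(\Sigma)$, and $v_p=0$ because $b_\emptyset=e_p$. If all partial correlations were constant along $\Sigma+tvv^T$, these matrices would be diagonal rescalings of each other and would have the same correlations. But the correlation of $X_p$ and $X_j$ changes when $v_j\ne0$ and $\Sigma_{jp}\ne0$. By Corollary~\ref{cor:dich} the graph is logarithmic for some partial correlation.

\textbf{The case $p\le2^{K-2}$.} Now $d=K-1\ge4$ and $r\le2^{d-1}/d$. We first show that, for almost every $\Sigma$, the vectors $b_I$ with $1\in I$ span the kernel of $\Sigma_{B_1P}$. They lie in this kernel, whose dimension is $p-r$. It is thus enough to find one $\Sigma$ at which $p-r$ of them are independent.

Identify the hurdles $2,\ldots,K$ with the points of a cycle of length $d$. Call a subset of the cycle aperiodic if its $d$ rotations are distinct. At most $\sum_{1\le i\le d/2}2^i\le2^{d-1}$ subsets are not aperiodic, so the aperiodic sets form at least $r$ rotation classes. From an aperiodic set remove a point that follows a longest run of non-members. The remainder is either empty or has a unique longest run, in which case it is aperiodic. Make this choice for one set in each class and extend it by rotation. Call the removed point the color of the set, and the remainder its parent.

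Keep $r$ classes with the smallest sets. Together with $\emptyset$, they form a tree rooted at $\emptyset$ with exactly $r$ vertices of each color. The colors on the path from the root to a vertex $J$ are the elements of $J$. Identify the root with $X_p$, and the vertices of color $k$ with the variables in $B_k$. Give these $p-r$ variables unit variances, a small negative covariance $-\tau$ along the edges of the tree, and zero covariances otherwise. Let $X_{B_1}$ be independent of them.

Expand the inverse matrix in the regression coefficients as a Neumann series. The entry of $b_{\{1\}\cup J}$ at a vertex $J'$ is then a sum of powers of $\tau$, one for each walk from the root to $J'$ that does not return to the root and uses only colors in $J$. This entry is nonzero exactly when $J'\subseteq J$. As $J$ and $J'$ run through the vertices in order of size, the entries form a triangular matrix with nonzero diagonal. This gives the required $p-r$ independent vectors. By symmetry, the spanning property holds for every block.

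Let $\Delta\in\cD(\Sigma)$. Its rows indexed by $B_k\cup\{p\}$ are orthogonal to all $b_I$ with $k\in I$, so they lie in the row space of $\Sigma_{B_kP}$. These row spaces intersect trivially for different $k$, so row $p$ vanishes. Moreover $\Delta_{B_kP}=M_k\Sigma_{B_kP}$ for some $r\times r$ matrices $M_k$. The symmetry of $\Delta$ gives
\[
M_k\Sigma_{B_kB_l}=\Sigma_{B_kB_l}M_l^T,\qquad M_k\Sigma_{B_kp}=0,\qquad k,l=1,\ldots,K.
\]
This linear system in the $M_k$ has only the zero solution for almost every $\Sigma$, provided it does so for one. Take $\Sigma_{B_kB_k}=\mathrm{Id}$, $\Sigma_{B_1B_l}=\tau\,\mathrm{Id}$ for $l>1$, $\Sigma_{B_2B_3}=\tau\,\mathrm{diag}(1,\ldots,r)$ and $\Sigma_{B_1p}=\tau(1,\ldots,1)^T$, with $\tau$ small. These four choices force, in turn, that the $M_k$ are symmetric, equal, diagonal and zero. Hence $\cD(\Sigma)=\{0\}$ for almost every $\Sigma$.
\end{proof}

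\end{document}
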